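\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\vspace{1ex}\noindent{\bf Proof.}\hspace{0.5em}}
 {\hfill$\blacksquare$\vspace{1ex}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Randomized Pull-Based Event-triggered Consensus on Directed Topologies:
Tracking the Continuous Flow with Expected Event Counts Logarithmic in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many events pull-based control needs to reproduce the
consensus flow $\dot x=-Lx$ of $m$ agents on a fixed weighted digraph, with
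initial states in $[0,1]$. In the proposed rule, each agent integrates the
absolute value of its combinational measurement. When the integral reaches a
random threshold, the agent takes one step on a common grid and raises its
mean threshold by a fixed factor. The parameters depend only on $m$ and the
accuracy $\varepsilon$. We prove that, on every digraph and at every time,
each agent is within expected distance $\varepsilon$ of the continuous
trajectory. Its expected number of events up to time $T$ is
$O(m^4\varepsilon^{-4}\ln(2+dT))$, where $d$ is the largest in-degree. If there
is a spanning tree, exact consensus is reached almost surely after finitely
many events. If the weights are moreover all one, the expected total is
$O(m^5\varepsilon^{-4}\ln m)$ per agent. On the same class, every synchronous
linear time-triggered scheme that is not tuned to the graph needs
exponentially many samples in the worst case. The steps can be realized by
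piecewise constant controls, with one bit broadcast per event.
\end{abstract}

\section{Introduction}
The basic model of consensus among $m$ agents is the flow
\begin{align}\label{flow}
\dot x^*(t)=-Lx^*(t),\qquad x^*(0)=x(0),
\end{align}
where $L$ is the Laplacian of a weighted digraph. The weights determine the
transient and the influence of each agent on the limit. When there are several
leaders, they also determine where the followers settle. A digital
implementation should preserve this behaviour with few transmissions and
control updates.

Event-triggered and self-triggered control were brought to the consensus
problem for this purpose \cite{DFJ,SDJ}. Using the combinational measurements
of \cite{Fan}, Yi, Lu and Chen \cite{YLC} studied the \emph{pull-based} system
\begin{align}\label{pullsys}
\dot x_i(t)=u_i(t),\qquad u_i(t)=-[Lx(t^i_k)]_i,\quad t\in[t^i_k,t^i_{k+1}),
\end{align}
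in which agent $i$ chooses its trigger times $t^i_k$ from the single signal
$[Lx(t)]_i$. They obtained consensus without Zeno behaviour on digraphs with a
spanning tree, balanced or not, and gave a self-triggered version. They also
discussed, without a quantitative answer, how the number of triggers is related
to the convergence rate. For balanced digraphs, the minimum inter-event time
can even be designed \cite{BN}.

A minimum inter-event time only bounds the number of events in $[0,T]$ by a
multiple of $T$, and periodic sampling has such a bound too. On directed
topologies this is a serious weakness, because (\ref{flow}) may need time
exponential in $m$ to converge, even with unit weights. The survey \cite{NGC}
lists the lack of guarantees that quantify the benefit over periodic
implementations among the open issues of the field. In a model with Brownian
noise, periodic sampling can even be the better choice \cite{Mei}. De Persis
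and Frasca \cite{DF} bound the number of updates of a ternary self-triggered
controller until all $|[Lx]_i|$ are below a tolerance. Their graphs are
undirected, and their trajectories do not follow (\ref{flow}).

There are two other known ways around slow convergence. Agents that relay
extreme values can agree quickly on digraphs \cite{CFN}, but they then
reproduce neither the trajectory nor the limit of (\ref{flow}). The limit can
also be computed from finitely many exact real samples by identifying a linear
recurrence \cite{SH,Yuan}.

In this paper we keep the information pattern of \cite{YLC}, one combinational
measurement per agent, but change both the trigger and the control value in
(\ref{pullsys}). An event moves the agent by one step of a common grid.
Thresholds are random, and their mean grows geometrically with the number of
events the agent has already had. This growth makes events rare. The
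difficulty is that it also lowers the agents' gains by large, unequal and
random factors, which could change the trajectory completely. We prove that it
does not. An agent can trigger many times only when its influence on the
current time scale is small, and slowing down such an agent changes little.

We assume a fixed topology and initial states in $[0,1]$, and the agents know
$m$. There are three main contributions.
\begin{enumerate}
\item[(i)] On every weighted digraph, each agent follows (\ref{flow}) with
expected error at most $\varepsilon$ at every time. Its expected number of
events in $[0,T]$ is $O(m^4\varepsilon^{-4}\ln(2+dT))$, where $d$ is the largest
in-degree (Theorem \ref{thm1}).
\item[(ii)] If there is a spanning tree, the agents almost surely reach exact
consensus and stop triggering (Theorem \ref{thm2}). For unit weights, the
expected total is $O(m^5\varepsilon^{-4}\ln m)$ per agent. Synchronous linear
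time-triggered schemes that are not tuned to the graph need exponentially many
samples in the worst case (Theorem \ref{thm5}). On balanced digraphs, the whole
network has at most $2m^2\varepsilon^{-2}$ events in expectation, whatever the
weights (Corollary \ref{corbal}).
\item[(iii)] The rule has a self-triggered realization in which, after
initialization, an event costs one broadcast bit and two control updates
(Theorem \ref{thm3}). On a finite horizon it also has a message-free
realization with ternary controls and a dwell time. With high probability,
this realization tolerates sufficiently small delays and relative measurement
errors (Theorem \ref{thm4}).
\end{enumerate}
We know of no earlier one-bit triggering rule with guarantees of type (i) on
general digraphs.

Several ingredients have precedents. Random triggers are used for consensus in
\cite{TWS}. Without the growth of the thresholds, our rule is a continuous-time
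form of consensus with probabilistic quantization \cite{ACR,CFFZ}. It is then
close to incremental voting \cite{CRS,Ber}, and on two levels it is the voter
model \cite{HL}, whose martingale and duality arguments suggested our Lyapunov
function. Lowering a gain in response to oscillation goes back to Kesten
\cite{Kes}. Chatterjee and Voter \cite{CV} accelerate kinetic Monte Carlo
simulations by lowering the rates of frequently executed transitions. The fast
oscillations that must be suppressed are also familiar from quantized
integration of stiff equations \cite{MKC}.

Section \ref{sec2} collects facts about Laplacians. Section \ref{sec3} gives
the rule and its analysis, and Section \ref{sec4} the two realizations. Section
\ref{sec5} contains examples and the lower bound. Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
\noindent{\bf Notation}: $\one$ is the all-ones vector and $e_i$ the $i$-th
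unit vector. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual
norms, and $\osc(v)=\max_iv_i-\min_iv_i$. For matrices, $\|\cdot\|_\infty$ is
the largest absolute row sum. Scalar functions act on vectors componentwise.
Constants hidden by $O(\cdot)$ are absolute.

A digraph $\mathcal G$ on $m\ge2$ agents has weights $a_{ij}\ge0$, not all zero,
with $a_{ii}=0$. If $a_{ij}>0$, there is a link from $j$ to $i$, and $j$ is an
in-neighbour of $i$. Put
\[
[Lv]_i=\sum_ja_{ij}(v_i-v_j),\qquad d_i=\sum_ja_{ij},\qquad d=\max_id_i .
\]
Any matrix of this form is called a Laplacian. For $t\ge0$, the matrix
$e^{-tL}$ is row-stochastic.

\begin{definition}
An agent is a \emph{root} if directed paths lead from it to all other agents.
$\mathcal G$ has a \emph{spanning tree} if it has a root, and is \emph{balanced}
if $\one^\top L=0$.
\end{definition}

The first lemma is standard; see \cite{BP}.

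\begin{lemma}\label{lemPF}
If $\mathcal G$ has a spanning tree, then $\ker L$ is spanned by $\one$, there
is a unique probability vector $\xi$ with $\xi^\top L=0$, and
$e^{-tL}\to\one\xi^\top$. If $\xi_o>0$, then $o$ is a root, and the matrix $L^o$
obtained by deleting row and column $o$ has an entrywise nonnegative inverse.
\end{lemma}

We use the steepest increase property of phase-type densities, conjectured by
O'Cinneide \cite{OC} and proved by Yao \cite{Yao}; see also \cite{He}. It reads
as follows. \emph{Let $Q$ be a nonsingular $m\times m$ matrix with nonnegative
off-diagonal entries and nonpositive row sums. Let $\pi$ be a probability
vector and $f(t)=-\pi^\top e^{tQ}Q\one$. Then $f(t)/t^{m-1}$ is nonincreasing
for $t>0$.}

\begin{lemma}\label{lemYao}
Let $A$ be an $m\times m$ Laplacian and $p(t)=[e^{-tA}]_{ij}$. For $t\ge0$,
\[
t\dot p(t)\le(m-1)p(t),\qquad \|tAe^{-tA}\|_\infty\le2(m-1).
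\]
\end{lemma}
\begin{pf}
Take $\pi=e_i$ and $Q=-A-ce_je_j^\top-c^2I$ with $c>0$. As $c\to0$, we have
$f(t)/c\to p(t)$. Hence $p(t)/t^{m-1}$ is nonincreasing, which is the first
claim. Each row of $-tAe^{-tA}$ sums to zero, and by the first claim its
positive entries sum to at most $m-1$. This gives the second.
\end{pf}

\begin{definition}
The \emph{influence} of agent $j$ on the time scale $r\ge0$, for the Laplacian
$A$, is $\rho_j(A,r)=[(I+rA)^{-1}]_{jj}$.
\end{definition}

The next lemma describes the effect of slowing down one agent.

\begin{lemma}\label{lemrho}
Let $A'$ be obtained from a Laplacian $A$ by dividing row $k$ by $1+\eta$, where
$\eta>0$. Write $R=(I+rA)^{-1}$, $\rho_j=\rho_j(A,r)$ and $\rho_j'=\rho_j(A',r)$.
\begin{enumerate}
\item[(a)] $R$ is row-stochastic, $R_{ij}\le\rho_j$ for all $i,j$, and
$\rho_j\in(0,1]$ is nonincreasing in $r$.
\item[(b)] $\rho_k'=(1+\eta)\rho_k/(1+\eta\rho_k)$, and
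$\rho_j'\ge(1-\eta\rho_k)\rho_j$ for $j\ne k$.
\item[(c)] $\|e^{-rA'}-e^{-rA}\|_\infty\le11m\eta\rho_k$.
\end{enumerate}
\end{lemma}
\begin{pf}
We may assume $r>0$.

(a) The formula $R=r^{-1}\int_0^\infty e^{-s/r}e^{-sA}ds$ shows that $R$ is
row-stochastic with positive diagonal. The column $v=Re_j$ satisfies
$v+rAv=e_j$. At a largest entry of $v$ the left side is positive, so that entry
is the $j$-th. Finally, $r\,\partial_rR=R^2-R$ and
$[R^2]_{jj}=\sum_iR_{ji}R_{ij}\le\rho_j$.

(b) We have $(I+rA')^{-1}=(R^{-1}+\eta e_ke_k^\top)^{-1}(I+\eta e_ke_k^\top)$.
The Sherman--Morrison formula gives the value of $\rho_k'$ and, for $j\ne k$,
\[
\rho_j'=\rho_j-\frac{\eta R_{jk}R_{kj}}{1+\eta\rho_k}\ge\rho_j-\eta\rho_k\rho_j .
\]

(c) Fix $i$. Let $p(s)=[e^{-sA}]_{ik}$, and let $v(s)=e_k^\top e^{-(r-s)A'}$,
which is a probability row vector. Since $A-A'=\eta e_ke_k^\top A'$, Duhamel's
formula gives
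\[
e_i^\top(e^{-rA'}-e^{-rA})=\eta\int_0^rp\,\dot v\,ds .
\]
Write $r=(r-s)+s$ and integrate the second part by parts:
\[
r\int_0^rp\,\dot v\,ds=\int_0^rp\,(r-s)\dot v\,ds+rp(r)v(r)-\int_0^r(sp)'v\,ds .
\]
By Lemma \ref{lemYao}, $(r-s)\|\dot v\|_1\le2m$ and $(sp)'\le mp$. Also
$rp(r)=\int_0^r(sp)'ds$. So the $1$-norm of the right side is at most
\[
2m\int_0^rp\,ds+\int_0^r\big[(sp)'+|(sp)'|\big]ds\le4m\int_0^rp\,ds .
\]
The integral formula for $R$ gives $\int_0^rp\,ds\le e\,rR_{ik}\le e\,r\rho_k$,
and $4e<11$.
\end{pf}

\section{Pull-based principle with growing random thresholds}\label{sec3}
Throughout, $x(0)\in[0,1]^m$; any other known interval is handled by scaling.
Fix $\delta$ and $\eta$ with
\begin{align}\label{par}
1/\delta\in\{4,5,6,\dots\},\qquad 0<\eta\le10^{-6}\delta^2m^{-4}.
\end{align}
An upper bound on $m$ is enough to choose $\eta$. The bounds quoted in the
introduction correspond to $\varepsilon=\sqrt\delta$ and the largest $\eta$
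allowed by (\ref{par}).

In this section steps are instantaneous, and the state of agent $i$ is denoted
by $y_i(t)$. Initially, $y_i(0)$ is a multiple of $\delta$ nearest to $x_i(0)$.
The combinational measurement is $q_i(t)=-[Ly(t)]_i$. Let $\zeta^i_k$ be
independent exponential random variables of mean one. Set $t^i_0=0$ and
\begin{align}
t^i_{k+1}&=\inf\Big\{t>t^i_k:\ \int_{t^i_k}^t|q_i(s)|\,ds\ge
\delta(1+\eta)^k\zeta^i_k\Big\},\label{rule}\\
y_i(t)&=y_i(t^-)+\delta\sgn q_i(t^-)\qquad\text{at }t=t^i_{k+1}.\label{step}
\end{align}
Between its events, $y_i$ is constant. Let $N_i(t)$ count the events of agent
$i$ in $(0,t]$, and put
\[
\mu_i=(1+\eta)^{N_i},\qquad M=\diag[\mu_1,\dots,\mu_m],\qquad A(t)=M(t)^{-1}L .
\]
By the memoryless property, $(y,N)$ is a continuous-time Markov chain in which
agent $i$ triggers at rate
\[
\lambda_i=\frac{|q_i|}{\delta\mu_i}.
\]

If $q_i>0$, some in-neighbour is at least $\delta$ above $y_i$, and
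symmetrically if $q_i<0$. So $y$ stays on the grid and in $[0,1]^m$, and
$\lambda_i\le d_i/\delta$. Hence $N_i(t)$ is dominated by a Poisson variable.
This excludes Zeno behaviour almost surely and shows that $\mu_i(t)$ has all
moments. Dynkin's formula therefore applies, at bounded stopping times, to
every functional used below. By the \emph{drift} of a functional we mean the
generator applied to it.

We will often use the following \emph{restart property}. Given the past at a
finite stopping time $\sigma$, the future is a copy of
(\ref{rule})--(\ref{step}) with Laplacian $A(\sigma)$, initial state $y(\sigma)$
and counters starting from zero. Condition (\ref{par}) does not involve the
Laplacian, so it holds for the copy.

Let $y^j=y+\delta\sgn(q_j)e_j$ be the state after an event of agent $j$. Let
$\phi:\mathbb R\to\mathbb R$ be convex, and suppose $q_j\ne0$. The line through
the points of the graph of $\phi$ above $y_j$ and $y^j_j$ lies weakly below
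$\phi$ at all grid points. If $c$ is its slope, then
\begin{align}\label{chord}
\lambda_j\mu_j\big[\phi(y^j_j)-\phi(y_j)\big]=cq_j
=\sum_la_{jl}\,c\,(y_l-y_j)\le-[L\phi(y)]_j .
\end{align}
If $q_j=0$, the same holds with $c$ any subgradient of $\phi$ at $y_j$.

For a vector $w\ge0$, consider the Lyapunov function
\[
V(w,y)=\frac12\sum_{j,k}w_jw_k|y_j-y_k|,
\qquad\text{and let}\quad \phi_w(z)=\sum_kw_k|z-y_k| .
\]
The function $\phi_w$ is convex, and $\nabla_wV=\phi_w(y)$. If $q_j\ne0$, then
\[
V(w,y^j)-V(w,y)=w_j\big[\phi_w(y^j_j)-\phi_w(y_j)\big]-\delta w_j^2 .
\]
Therefore (\ref{chord}) gives
\begin{align}\label{dV}
\sum_j\lambda_j\big[V(w,y^j)-V(w,y)\big]\le
-w^\top M^{-1}L\phi_w(y)-\delta\sum_j\lambda_jw_j^2 .
\end{align}
The last term charges every event a fixed amount, however slowly the network
evolves. The next two lemmas turn this into event counts.

\begin{lemma}\label{lemJ}
Let $\pi$ be a probability vector, $w(t)=M(t)\pi$ and $W(t)=\one^\top w(t)$. For
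a bounded stopping time $\sigma$, put $J=\E\int_0^\sigma\sum_j\lambda_jw_j^2\,ds$.
Then
\begin{align}
\delta J&\le\tfrac12\E W(\sigma)^2-\E\int_0^\sigma\pi^\top L\phi_w(y)\,ds,
\label{J1}\\
\E(W(\sigma)-1)^2&\le3m\eta J.\label{J2}
\end{align}
\end{lemma}
\begin{pf}
Let $\Psi=\frac12\sum_{j\ne k}w_jw_k(1-|y_j-y_k|)$, so that $0\le\Psi\le W^2/2$.
At an event of agent $j$, first move $y$ and then increase $w_j$. The first
operation changes $\Psi$ by $V(w,y)-V(w,y^j)$, and the second cannot decrease
it. By (\ref{dV}), the drift of $\Psi$ is at least
$\pi^\top L\phi_w(y)+\delta\sum_j\lambda_jw_j^2$. This proves (\ref{J1}).

Since $w_j\ge\pi_j\ge0$, we have
$(W-1)^2\le m\sum_j(w_j-\pi_j)^2\le m\sum_j(w_j^2-\pi_j^2)$. The drift of
$\sum_jw_j^2$ is $(2\eta+\eta^2)\sum_j\lambda_jw_j^2$, which proves (\ref{J2}).
\end{pf}

\begin{lemma}\label{lemN}
Assume (\ref{par}).
\begin{enumerate}
\item[(a)] For all $i$ and $r>0$, $\E N_i(r)\le6/(\delta\rho_i(L,r)^2)$.
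\item[(b)] If $\xi$ is a probability vector with $\xi^\top L=0$, then
$\sum_j\xi_j^2\,\E N_j(\infty)\le2/\delta$.
\end{enumerate}
\end{lemma}
\begin{pf}
Use Lemma \ref{lemJ} with $\sigma=r$. By (\ref{J2}) and $\eta\le\delta/(18m)$,
\[
\E W(r)^2\le2+6m\eta J\le2+\delta J/3 .
\]
Also $J\ge\sum_j\pi_j^2\,\E N_j(r)$.

(a) Take $\pi^\top=e_i^\top(I+rL)^{-1}$. Then $\pi_i=\rho_i(L,r)$ and
$\pi^\top L=(e_i-\pi)^\top/r$. The entries of $\phi_w(y)$ lie in $[0,W]$, so
$-\pi^\top L\phi_w(y)\le W/r$. For $s\le r$ we have $1\le W(s)\le W(r)$. Thus
(\ref{J1}) gives $\delta J\le\frac32\E W(r)^2\le3+\delta J/2$, that is,
$J\le6/\delta$.

(b) Take $\pi=\xi$. Then $\delta J\le1+\delta J/6$. Let $r\to\infty$.
\end{pf}

We first treat arbitrary digraphs, with no connectivity assumption.

\begin{theorem}\label{thm1}
Let $\mathcal G$ be any weighted digraph, let $x(0)\in[0,1]^m$, and assume
(\ref{par}). Under the rule (\ref{rule})--(\ref{step}), for every agent $i$,
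every $t\ge0$ and every integer $k\ge1$,
\begin{align}
\E|y_i(t)-x_i^*(t)|&\le\sqrt\delta,\label{mean}\\
\Pb\big(|y_i(t)-x_i^*(t)|>5k\sqrt\delta\big)&\le e^{-k},\label{tail}\\
\E N_i(t)&\le\frac2\eta\ln\Big(1+\frac{\eta d_it}{\delta}\Big).\label{count}
\end{align}
\end{theorem}
\begin{pf}
The drift of $\mu_i$ is $\eta\mu_i\lambda_i=\eta|q_i|/\delta$. By Jensen's
inequality and $\ln(1+\eta)\ge\eta/2$, every bounded stopping time $\sigma$
satisfies
\begin{align}\label{jensen}
\E N_i(\sigma)\le\frac2\eta\ln\Big(1+\frac\eta\delta\,\E\int_0^\sigma|q_i|\,ds\Big).
\end{align}
Since $|q_i|\le d_i$, this proves (\ref{count}). Now fix $i$ and $t$.

\emph{Step 1: the total effect of all slow-downs.} For $0\le s\le t$, let
$\varrho_j(s)=\rho_j(A(s),t-s)$. Give an event of agent $j$ at time $s\le t$ the
cost $\eta\varrho_j(s^-)$, and let $S$ be the sum of the costs of all these
events. Clearly $\E S<\infty$. We claim that
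\begin{align}\label{ES}
\E S\le16b,\qquad\text{where }b=m\sqrt{\eta/\delta}\le10^{-3}\sqrt\delta/m .
\end{align}
Put $\theta=2\sqrt{\eta/\delta}\le1/3$. Call an event of agent $j$ \emph{light}
if $\varrho_j(s^-)\le\theta$, and \emph{heavy} otherwise.

For the light events, follow $f_j=\min\{\varrho_j,2\theta\}\in[0,2\theta]$.
Lemma \ref{lemrho}(a),(b) gives three facts.
\begin{itemize}
\item $f_j$ does not decrease between events, or at events of agent $j$.
\item At a light event of agent $j$, the new value of $\varrho_j$ is at most
$2\theta$. So $f_j$ increases by
$\eta\varrho_j(1-\varrho_j)/(1+\eta\varrho_j)$, evaluated at $s^-$. This is at
least half the cost of the event.
\item At an event of an agent $l\ne j$, we have
$f_j(s)\ge(1-\eta\varrho_l(s^-))f_j(s^-)$. So $f_j$ decreases by at most
$2\theta$ times the cost of that event.
\end{itemize}
The total increase of $f_j$ exceeds its total decrease by at most $2\theta$.
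Hence the light events of agent $j$ cost at most $4\theta(1+S)$, and all light
events together cost at most $8b(1+S)$.

For the heavy events, let $n_j(u)$ count the events of agent $j$ with
$\varrho_j(s^-)>u$. Let $\sigma$ be the first time in $[0,t)$, if any, at which
$\varrho_j\ge u$. All the counted events occur after $\sigma$, and
$\rho_j(A(\sigma),t-\sigma)\ge u$ by right continuity. The restart property and
Lemma \ref{lemN}(a) give $\E n_j(u)\le6/(\delta u^2)$. The expected cost of the
heavy events is therefore
\[
\eta\sum_j\Big[\theta\,\E n_j(\theta)+\int_\theta^1\E n_j(u)\,du\Big]
\le\frac{12m\eta}{\delta\theta}=6b .
\]
Thus $\E S\le14b+8b\,\E S$, and (\ref{ES}) follows because $b\le1/64$.

\emph{Step 2: a forecast of $y_i(t)$.} Define
\[
w(s)^\top=e_i^\top e^{-(t-s)A(s)},\qquad Z(s)=w(s)^\top y(s).
\]
Then $w(s)$ is a probability vector, $Z(t)=y_i(t)$, and
\begin{align}\label{Z0}
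|Z(0)-x_i^*(t)|\le\delta/2\le\sqrt\delta/4 .
\end{align}
Let $\Delta w(s)=w(s)-w(s^-)$, and let $D$ be the sum of $\|\Delta w(s)\|_1$
over all events up to time $t$. By Lemma \ref{lemrho}(c) and (\ref{ES}),
\begin{align}\label{ED}
\E D\le11m\,\E S\le0.176\sqrt\delta .
\end{align}
Between events, $\dot w^\top=w^\top A$, so
$\dot Z=w^\top Ay=-\delta\sum_j\sgn(q_j)w_j\lambda_j$. At an event of agent $j$,
$Z$ jumps by $\delta\sgn(q_j(s^-))w_j(s^-)+\Delta w(s)^\top y(s)$. Since
$\one^\top\Delta w=0$ and $y\in[0,1]^m$, the last term has absolute value at
most $\frac12\|\Delta w\|_1$. Hence
\begin{align}\label{ZX}
|Z(s)-Z(0)-X(s)|\le D/2,\qquad 0\le s\le t,
\end{align}
where $X$ is the martingale
\[
X(s)=\delta\sum_j\int_0^s\sgn(q_j(r^-))\,w_j(r^-)\,
\big(dN_j(r)-\lambda_j(r)\,dr\big).
\]

\emph{Step 3: the variance of $X$.} We have
$\E X(t)^2=\delta^2\,\E\int_0^t\sum_j\lambda_jw_j^2\,ds$. To bound this, follow
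$V(w(s),y(s))$. It equals $\int_0^1F(1-F)\,dz$ with
$F(z)=\sum_{j:\,y_j\le z}w_j$, so it lies in $[0,1/4]$. Between events its
derivative is $w^\top A\phi_w(y)$, which cancels the first term on the right of
(\ref{dV}). On probability vectors, $\nabla_wV$ has entries in $[0,1]$, so a
jump of $w$ changes $V$ by at most $\frac12\|\Delta w\|_1$. Consequently
\[
\delta\,\E\int_0^t\sum_j\lambda_jw_j^2\,ds\le\frac14+\frac12\E D\le0.3,
\qquad\text{and so}\quad (\E X(t)^2)^{1/2}\le0.55\sqrt\delta .
\]
With (\ref{Z0})--(\ref{ZX}), this gives
$\E|y_i(t)-x^*_i(t)|\le(0.25+0.55+0.09)\sqrt\delta$, which proves (\ref{mean}).

\emph{Step 4: the tail.} We use the usual John--Nirenberg iteration. By Doob's
$L^2$ inequality, (\ref{ED}) and (\ref{ZX}),
\[
\E\sup_{s\le t}|Z(s)-Z(0)|\le1.2\sqrt\delta .
\]
After a stopping time $\sigma\le t$, $Z$ is the forecast of the restarted
process for the horizon $t-\sigma$. So the same bound holds, conditionally on
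the past, for $\sup_{\sigma\le s\le t}|Z(s)-Z(\sigma)|$.

Let $\sigma_0=0$, and let $\sigma_{l+1}$ be the first time $s\in[\sigma_l,t]$,
if any, with $|Z(s)-Z(\sigma_l)|\ge4\sqrt\delta$. By Markov's inequality,
$\sigma_k$ exists with probability at most $0.3^k\le e^{-k}$. The jumps of $Z$
have size at most $\delta+6m\eta\le\frac34\sqrt\delta$. Hence, if $\sigma_k$
does not exist, $|Z(t)-Z(0)|\le4.75k\sqrt\delta$. Together with (\ref{Z0}), this
proves (\ref{tail}).
\end{pf}

\begin{corollary}\label{corunif}
Under the assumptions of Theorem \ref{thm1}, for $T>0$ and integers $k\ge1$,
\[
\Pb\Big(\sup_{t\le T}\|y(t)-x^*(t)\|_\infty>6k\sqrt\delta\Big)
\le4m(1+dT/\delta)e^{-k}.
\]
\end{corollary}
\begin{pf}
Apply (\ref{tail}) to all agents at the multiples of $\delta/d$ in $[0,T]$. On
an interval of length $\delta/d$, $x_i^*$ moves by at most $\delta$. The number
of events of agent $i$ in it is dominated by a Poisson variable of mean one,
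which exceeds $k$ with probability at most $1/(k+1)!\le e^{1-k}$. Since
$(k+1)\delta\le k\sqrt\delta$ and $1+e<4$, a union bound finishes the proof.
\end{pf}

With $\delta$ chosen accordingly, the error is thus at most $\varepsilon$ on all
of $[0,T]$ with probability at least $1-\gamma$. The expected number of events
is then polynomial in $m$, $1/\varepsilon$, $\ln(1/\gamma)$ and $\ln(2+dT)$.

Lemma \ref{lemN}(b) with $\xi=\one/m$ gives a count that involves neither the
time nor the weights.

\begin{corollary}\label{corbal}
Under the assumptions of Theorem \ref{thm1}, if $\mathcal G$ is balanced, then
$\sum_i\E N_i(\infty)\le2m^2/\delta$.
\end{corollary}

Next, suppose that $\mathcal G$ has a spanning tree, with $L$ irreducible or
reducible. Let $\tau(L)$ be the smallest constant such that
\[
\osc(v)\le\tau(L)\,\|Lv\|_\infty\qquad\text{for all }v\in\mathbb R^m .
\]
It is finite by Lemma \ref{lemPF}. The agents do not need to know it.

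\begin{theorem}\label{thm2}
Suppose that $\mathcal G$ has a spanning tree, $x(0)\in[0,1]^m$, and
(\ref{par}) holds. Under the rule (\ref{rule})--(\ref{step}), for every agent
$i$,
\begin{align}\label{total}
\E N_i(\infty)\le\frac4\eta\ln\big(3m^2(1+d_i\tau(L))\big).
\end{align}
Almost surely, $y(t)=\nu\one$ for all large $t$, where the random value $\nu$
satisfies $\E|\nu-\xi^\top x(0)|\le\sqrt\delta$.
\end{theorem}
\begin{pf}
Write $\tau=\tau(L)$ and choose $o$ with $\xi_o\ge1/m$. Define
$g^\top=\one^\top(L^o)^{-1}$ and $z=(L^o)^{-1}\one$, and extend both by a zero
in position $o$. They are nonnegative and have the same sum $\Gamma>0$. For
$j\ne o$ we have $[Lz]_j=1$, and $\xi^\top Lz=0$ gives $|[Lz]_o|\le m$. Hence
$\max_jz_j\le m\tau$. Similarly, $[g^\top L]_j=1$ for $j\ne o$, and $L\one=0$
determines the remaining entry. Thus
\begin{align}\label{Gamma}
\Gamma\le m^2\tau,\qquad g^\top L=\one^\top-me_o^\top .
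\end{align}
Take $\pi=g/\Gamma$, $w=M\pi$ and $W=\one^\top w$. Let $\sigma\le\infty$ be the
first time at which $W\ge2$, and call $[0,\sigma]$ the first \emph{stage}. On
this stage, $W\le2(1+\eta)\le3$. Put $Y=\sum_j|y_j-y_o|$, so that
$\osc(y)\le Y$.

Consider $U=\sum_jw_j(1-|y_j-y_o|)\in[0,W]$. Increasing a weight $w_j$ does not
decrease $U$. By (\ref{chord}) with $\phi=|\cdot-y_o|$, the steps of the agents
$j\ne o$ contribute at least $\pi^\top L\phi(y)=Y/\Gamma$ to the drift of $U$.
A step of agent $o$ decreases $U$ by at most $\delta W$. Lemma \ref{lemN}(b)
gives $\E N_o(\infty)\le2m^2/\delta$. Applying Dynkin's formula at
$\min\{\sigma,t\}$ and letting $t\to\infty$, we get
\begin{align}\label{EY}
\frac1\Gamma\,\E\int_0^\sigma Y\,ds\le3+2\delta\,\E N_o(\infty)\le5m^2 .
\end{align}
Since $|q_i|\le d_iY$ and $5m^4\eta/\delta\le1$, it follows from
(\ref{jensen}), (\ref{Gamma}), (\ref{EY}) and monotone convergence that
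\begin{align}\label{stage}
\E N_i(\sigma)\le\frac2\eta\ln(1+d_i\tau).
\end{align}

We next show that the stage is unlikely to end. The function $\phi_w$ is
$W$-Lipschitz. So before $\sigma$,
\[
-\pi^\top L\phi_w(y)=\frac1\Gamma\sum_j\big[\phi_w(y_o)-\phi_w(y_j)\big]
\le\frac{2Y}\Gamma .
\]
Apply Lemma \ref{lemJ} at $\min\{\sigma,t\}$. By (\ref{J1}) and (\ref{EY}),
$\delta J\le9/2+10m^2\le12m^2$. By (\ref{J2}),
$\Pb(\sigma\le t)\le36m^3\eta/\delta$. Hence $\Pb(\sigma<\infty)\le1/2$.

Suppose that $\sigma<\infty$, and let $v\in\mathbb R^m$. Outside position $o$,
the vector $v-v_o\one$ is obtained by applying $(L^o)^{-1}$ to the
corresponding entries of $Lv=M(\sigma)A(\sigma)v$. Therefore
\[
\osc(v)\le\sum_j|v_j-v_o|\le\sum_jg_j\mu_j(\sigma)\,\|A(\sigma)v\|_\infty
\le3\Gamma\|A(\sigma)v\|_\infty ,
\]
and so $\tau(A(\sigma))\le3m^2\tau$. The Laplacian $A(\sigma)$ has the same
links as $L$ and no larger in-degrees. We restart at $\sigma$, choose $o$ and
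$g$ afresh for $A(\sigma)$, and continue in the same way.

Stage number $k+1$ is reached with probability at most $2^{-k}$. Conditionally
on its start, (\ref{stage}) applies to it with $(3m^2)^k\tau$ in place of
$\tau$. Thus
\[
\E N_i(\infty)\le\frac2\eta\sum_{k\ge0}2^{-k}
\big[\ln(1+d_i\tau)+k\ln(3m^2)\big],
\]
which is (\ref{total}).

In particular, there are almost surely finitely many events. A Markov chain
almost surely leaves every state with positive total rate, so the final state
satisfies $Ly=0$, that is, $y=\nu\one$. Letting $t\to\infty$ in (\ref{mean})
gives the bound on $\nu$.
\end{pf}

\begin{corollary}\label{corpoly}
In Theorem \ref{thm2}, take $\eta=10^{-6}\delta^2m^{-4}$, and let $\kappa$ be
the ratio of $d$ to the smallest positive weight. Then
\[
\E N_i(\infty)=O\big(m^5\delta^{-2}\ln(2\kappa)\big).
\]
For unit weights, this is $O(m^5\delta^{-2}\ln m)$.
\end{corollary}
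\begin{pf}
Let $\|Lv\|_\infty\le1$ and $z=(\max_jv_j)\one-v\ge0$. Then
$\sum_ja_{ij}z_j\le dz_i+1$. So $dz_j\le\kappa(dz_i+1)$ for every in-neighbour
$j$ of $i$. Start at a zero of $z$ and follow at most $m-1$ links backwards to
a root $o$. This gives $d(\max_jv_j-v_o)\le m\kappa^{m-1}$. The same argument
applies to $-v$, so $d\,\tau(L)\le2m\kappa^{m-1}$. Substitute this into
(\ref{total}). For unit weights, $\kappa\le m$.
\end{pf}

\begin{remark}
The gains $1/\mu_i$ need not stay close to one. Step 1 in the proof of Theorem
\ref{thm1} uses only that slowing down an agent of small influence raises that
influence geometrically. This is why $\eta$ can be chosen independently of the
weights and of the horizon.
\end{remark}

\section{Self-triggered and message-free realizations}\label{sec4}
We now realize the steps in the model $\dot x_i=u_i$ with piecewise constant
controls. The first realization follows the prediction scheme of \cite{YLC}
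and needs no continuous monitoring. Each agent treats $y_i$ as a set-point and
sends $y_i(0)$ to its out-neighbours once. Since $q_i$ is constant between
events, the next trigger time can be computed in advance.

\begin{theorem}\label{thm3}
Let $\mathcal G$ be any weighted digraph, let $x(0)\in[0,1]^m$, and assume
(\ref{par}). Let agent $i$ find $t^i_{k+1}$ as follows.
\begin{enumerate}
\item At $s=t^i_k$, set $B=\delta(1+\eta)^k\zeta^i_k$.
\item Schedule an event at time $s+B/|q_i(s)|$, or none if $q_i(s)=0$.
\item If a bit from an in-neighbour arrives first, at time $s'$, replace $B$ by
$B-(s'-s)|q_i(s)|$, update $q_i$, set $s=s'$, and return to step 2.
\item Otherwise, perform (\ref{step}) at the scheduled time and broadcast the
sign of the step.
\end{enumerate}
Pick $h_i>0$, put $y_i(t)=x_i(0)$ for $t<0$, and apply
\[
u_i(t)=\frac{y_i(t)-y_i(t-h_i)}{h_i}.
\]
Then $\E|x_i(t)-x_i^*(t)|\le\sqrt\delta+d_ih_i$ for all $t\ge0$. Apart from its
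initial message, agent $i$ broadcasts $N_i(T)$ bits in $[0,T]$. It updates its
control at most $2N_i(T)+2$ times, and $N_i$ satisfies (\ref{count}). If
$\mathcal G$ has a spanning tree, then (\ref{total}) holds as well, and almost
surely $x(t)=\nu\one$ after a finite time.
\end{theorem}
\begin{pf}
Steps 1--4 compute exactly the times (\ref{rule}), so Theorems \ref{thm1} and
\ref{thm2} apply to $y$. Each jump of $y_i$, including the rounding at time
zero, changes $u_i$ twice. Integrating the control gives
$x_i(t)=h_i^{-1}\int_{t-h_i}^ty_i(s)\,ds$. Extend $x_i^*$ by $x_i(0)$ for
negative times. It is $d_i$-Lipschitz, so averaging (\ref{mean}) over
$[t-h_i,t]$ gives the error bound. Finally, $x_i=y_i$ once $y_i$ has been
constant for time $h_i$.
\end{pf}

The second realization uses sensing only. Assume that the agents have already
moved to the grid, so that $x(0)=y(0)$, and put $x(t)=x(0)$ for $t<0$. Fix
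$h>0$ and $0\le\chi<1$. Agent $i$ senses
\[
\tilde q_i(t)=-(1+\chi_i(t))\,[Lx(t-\ell_i(t))]_i,\qquad
|\chi_i(t)|\le\chi,\quad 0\le\ell_i(t)\le h,
\]
where $\chi_i$ and $\ell_i$ are unknown, deterministic and piecewise
continuous. It uses (\ref{rule}) with $\tilde q_i$ in place of $q_i$. At an
event it holds the value $u_i=(\delta/h)\sgn\tilde q_i$ for time $h$, and it
suspends the integration in (\ref{rule}) for time $2h$. At all other times
$u_i=0$. Thus $u_i$ takes three values, and its switches are at least $h$
apart.

\begin{theorem}\label{thm4}
For any weighted digraph and any $T>0$, this system can be coupled with the
process (\ref{rule})--(\ref{step}) so that, except with probability at most
\[
\Big(2\chi+\frac{4mdh}{\delta}\Big)\sum_i\E N_i(T),
\]
the two have the same events on $[0,T]$ and
$\sup_{t\le T}\|x(t)-y(t)\|_\infty\le\delta$.
\end{theorem}
\begin{pf}
Give each agent an independent unit-rate Poisson point process on
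$[0,\infty)^2$. In either system, let the agent trigger at a point $(s,z)$ if
$z$ is below its current rate. In the sensing system this rate is zero during
suspension, and otherwise $|\tilde q_i|/(\delta(1+\eta)^k)$ after $k$ events.
This standard thinning construction gives both systems the correct law.

Call a point $(s,z)$ of agent $i$, with $s\le T$, \emph{bad} in either of two
cases:
\begin{itemize}
\item $z\le2d/\delta$, and $s\in(s',s'+2h]$ for some event time $s'$ of $y$;
\item $|z-\lambda_i(s^-)|\le\chi\lambda_i(s^-)$.
\end{itemize}
The expected numbers of such points are at most
$(4mdh/\delta)\sum_i\E N_i(T)$ and $2\chi\sum_i\E N_i(T)$, respectively.

Suppose that there is no bad point, and that the events have agreed so far.
During the time $2h$ after a common event, $x$ stays in $[0,1]^m$. All rates are
then at most $2d/\delta$, so neither system triggers. After this time, and also
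before the first event, every delayed state equals $y$ and no agent is
suspended. Hence $\tilde q_i=(1+\chi_i)q_i$ for all $i$, and the next event
occurs at the same point, with the same sign, in both systems. By induction the
events agree on $[0,T]$. The states differ only by the unfinished part of one
step.
\end{pf}

\begin{remark}
Take the largest $\eta$ in (\ref{par}). By (\ref{count}), a fixed small failure
probability only requires $\chi$ and $dh$ to be inverse polynomial in $m$,
$1/\delta$ and $\ln(2+dT)$. Additive measurement errors are not covered.
\end{remark}

\section{Examples}\label{sec5}
Two small examples show why the rule has both of its features. First, let one
agent listen with unit weights to two fixed agents at $0$ and $\delta$, and let
it start at $0$. Then $|q_i|=\delta$ at all times. With $\eta=0$, its expected
number of events in $[0,T]$ would be $T$. Second, let two agents listen to each
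other with unit weights and start at $0$ and $\delta$. If every $\zeta^i_k$ were
replaced by $1$, they would exchange their states forever.

The main example compares the rule with time-triggered control. Let
$\mathcal F_m$ be the class of unit-weight digraphs on $m$ agents that have a
spanning tree and in-degrees at most two. By Theorem \ref{thm2} and Corollary
\ref{corpoly}, our rule reaches exact consensus on every graph in
$\mathcal F_m$ with $O(m^5\delta^{-2})$ expected events per agent.

A \emph{synchronous linear time-triggered scheme} with $K$ samples has the form
\begin{align}\label{linear}
\dot x_i(t)=-\sum_{k:\,s_k\le t}c_k(t)\,[Lx(s_k)]_i,\qquad
0\le s_1<\dots<s_K\le T .
\end{align}
The times $s_k$ and $T$ and the integrable functions $c_k$ may depend on $m$,
but not on the agent, the graph or the state. This includes periodic sampling,
variable step sizes, and momentum or Chebyshev acceleration.

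\begin{theorem}\label{thm5}
Suppose that (\ref{linear}) achieves $\osc(x(T))\le\frac12\osc(x(0))$ for every
graph in $\mathcal F_m$ and every $x(0)\in[0,1]^m$. Then
\[
K\ge\tfrac18\,(3/2)^{m/2-1}.
\]
\end{theorem}
\begin{pf}
By induction over the samples, $x(T)=p(L)x(0)$ for a real polynomial $p$ of
degree at most $K$. It satisfies $p(0)=1$ and does not depend on the graph. Put
$n=m-1$ and $\omega=4(2/3)^{n-1}$, so the claim reads $K^2\ge1/(16\omega)$.
Clearly $K\ge1$, so we may assume $\omega\le1/8$.

Take digits $b_1,\dots,b_n\in\{0,1\}$ with $b_1=b_n=1$, and label the agents
$0,1,\dots,n$. Agent $0$ has no in-neighbour, and agent $1$ listens to agent
$2$. For $2\le k<n$, agent $k$ listens to agent $k+1$ and to the agent labelled
$b_k$. Agent $n$ listens to agents $0$ and $1$. The path
$0\to n\to n-1\to\dots\to1$ shows that this graph is in $\mathcal F_m$.

The function $F(z)=\sum_{l=1}^nb_lz^{-l}$ satisfies $F(1)>1>F(2)$, and
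$F'\le-1/4$ on $[1,2]$. Let $\beta\in(1,2)$ solve $F(\beta)=1$. Set $v_0=0$ and
$v_k=\sum_{l=k}^nb_l\beta^{k-1-l}$ for $1\le k\le n$. Then $v_1=1$ and
$\beta v_k=b_k+v_{k+1}$, where $v_{n+1}=0$. For $1\le k\le n$,
\[
[Lv]_k=2v_k-v_{k+1}-b_k=(2-\beta)v_k .
\]
So $v$ is a nonnegative, nonconstant eigenvector of $L$. Taking a multiple of it
as $x(0)$ gives $|p(2-\beta)|\le1/2$. Let $\Lambda\subset(0,1)$ be the set of all
numbers $2-\beta$ obtained in this way.

Every point of $[0,1/2]$ is within $\omega$ of $\Lambda$. To see this, take
$\alpha\in[3/2,2]$ and expand $1$ greedily in base $\alpha$. That is, set
$r_0=1$, and for $1\le l<n$ let $b_l=1$ if $\alpha r_{l-1}\ge1$ and $b_l=0$
otherwise, with $r_l=\alpha r_{l-1}-b_l\in[0,1]$. Then $b_1=1$. With $b_n=1$,
\[
|F(\alpha)-1|=|\alpha^{-n}-r_{n-1}\alpha^{1-n}|\le(2/3)^{n-1},
\]
and hence $|\alpha-\beta|\le\omega$.

Choose $\lambda^*\in\Lambda$ within $\omega$ of $3/8$, so that
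$1/4\le\lambda^*\le1/2$. Every point of $[0,\lambda^*]$ is then within $\omega$
of $\Lambda\cap[0,\lambda^*]$. Let $H$ be the maximum of $|p'|$ on
$[0,\lambda^*]$. On this interval, $|p|\le1/2+H\omega$. Since $p(0)=1$, we have
$H\omega\ge1/2$, and so $|p|\le2H\omega$. A.~A.~Markov's inequality for the
derivative of a polynomial gives
\[
H\le\frac{2K^2}{\lambda^*}\max_{[0,\lambda^*]}|p|\le16K^2H\omega .
\]
This proves the claim.
\end{pf}

\begin{remark}
Some of these graphs have a positive eigenvalue at most $\omega$, so the flow
(\ref{flow}) is exponentially slow on them. Our rule follows that slow flow
with polynomially many expected events. Theorem \ref{thm5} concerns only the
schemes (\ref{linear}), and makes no claim about nonlinear schemes such as
those of \cite{CFN,SH,Yuan}.
\end{remark}

\section{Conclusions}\label{sec6}
We have given a pull-based rule with random, growing thresholds for initial
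states in a known interval. On every fixed weighted digraph it follows the
continuous consensus flow within a prescribed expected error. Its expected
number of events is polynomial in the number of agents and the inverse
accuracy, and logarithmic in time. On unit-weight digraphs with a spanning
tree, the expected total is polynomial, whereas synchronous linear
time-triggered schemes that are not tuned to the graph need exponentially many
samples in the worst case.

The constant and the exponents in (\ref{par}) have not been optimized, so the
advantage proved for general digraphs is asymptotic. The rule needs a common
grid and a bound on $m$, and we have not treated switching topologies or
persistent disturbances. It remains open whether a rule with one-bit events can
avoid the logarithmic dependence on the weights on every digraph, as ours does
on balanced ones.

\end{document}
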